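# How abruptly can missing values degrade LDA? A square-root law for independently missing entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing analyses of linear discriminant analysis (LDA) with missing values bound the Bayes risk at a given missing rate. We ask how quickly this risk can grow when the rate increases. We consider two balanced Gaussian classes in dimension $d$, with a common covariance matrix of condition number at most $\kappa$. Entries are missing independently of each other and of the data, each with probability $\eta$.

Firstly, we prove a differential inequality for the mean squared Mahalanobis distance between the observed classes. Its constant is explicit and free of the dimension, and it is the best such constant whenever $1/(\kappa+1)<\eta<\kappa/(\kappa+1)$. Secondly, we show that the largest slope the Bayes risk can have for $\eta\in[1/4,3/4]$ is of order $\sqrt{\min(\kappa,d)}$. Up to a factor $\sqrt{\log(2d)}$, one may replace $\kappa$ here by the inverse of the smallest eigenvalue of the correlation matrix. Thirdly, the law persists for exponentially small risks: for $1/(\kappa+1)<\eta\le1/2$, the smallest increase of $\eta$ that can halve the error exponent, over all dimensions, is of order $\sqrt{\eta/\kappa}$.

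**Keywords:** missing values, linear discriminant analysis, Bayes risk, missing completely at random (MCAR), sharp thresholds, condition number.

**Notations.** We write $[d]=\{1,\dots,d\}$ and $a\wedge b=\min(a,b)$. The symbols $\lesssim$ and $\asymp$ hide universal constants. For $S\subset[d]$, $v_S$ is a subvector and $\Sigma_S$ a principal submatrix. The sets $S\cup j$ and $S\setminus j$ are obtained by adding and removing the index $j$. We set $\|v\|_\Sigma^2=v^\top\Sigma v$, and $\preceq$ is the Loewner order. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$.

## 1 Preliminaries on prediction with missing inputs

### 1.1 Classification

A label $Y\in\{-1,1\}$ has to be predicted from an input $X\in\mathbb R^d$, of which only the coordinates in a random set $S$ are observed.

**Assumption 1** (Balanced LDA). The two labels are equally likely and $X\mid Y=k\sim\mathcal N(\mu_k,\Sigma)$, where $\Sigma$ is positive definite and $\delta:=\mu_1-\mu_{-1}\ne0$.

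**Assumption 2** (Independent MCAR). The set $S$ is independent of $(X,Y)$. It contains each index independently with probability $p:=1-\eta$.

We call the pair $(\delta,\Sigma)$ a *model*. On the pattern $S$, the squared Mahalanobis distance between the classes is
$$\Delta_S^2:=\delta_S^\top\Sigma_S^{-1}\delta_S ,$$
with $\Delta_\emptyset:=0$ and $\Delta:=\Delta_{[d]}$. The Bayes classifier applies LDA pattern by pattern, and its risk is
$$L(\eta)=\mathbb E\,\Phi(-\Delta_S/2) \tag{1}$$
(Reyero Lobo, 2023, Proposition 3.1 and Corollary C.1). This is a nondecreasing polynomial in $\eta$. The classifier itself does not depend on $\eta$. Hence $L(\eta')$ is also the risk of the Bayes rule designed for the rate $\eta$ and deployed at the rate $\eta'$.

### 1.2 Regression

The fraction of the signal that survives on average is
$$f(\eta):=\mathbb E[\Delta_S^2]/\Delta^2 . \tag{2}$$
It also determines a risk. Suppose that $X\sim\mathcal N(0,\Sigma)$ and that the output is $\beta^\top X$ plus independent noise of variance $\sigma^2$. With $\delta=\Sigma\beta$, the quadratic Bayes risk under Assumption 2 equals $\sigma^2+\Delta^2(1-f(\eta))$. Our results on $f$ therefore apply to Gaussian linear regression as well.

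## 2 The Bayes risk as a function of the missing rate

**Setting.** A change of units leaves every $\Delta_S$ unchanged, so we measure conditioning up to such a change.

**Assumption 3** (Condition number $\kappa$). For some positive diagonal matrix $D$, we have $I\preceq D\Sigma D\preceq\kappa I$.

**Assumption 4** (Collinearity $\rho$). For some positive diagonal matrix $D$, we have $D\Sigma D\succeq I$, and the diagonal entries of $D\Sigma D$ are at most $\rho$.

Assumption 3 implies Assumption 4 with $\rho=\kappa$. Assumption 4 also holds with the quantity $\rho=\max_j\Sigma_{jj}/\lambda_{\min}(\Sigma)$ used by Reyero Lobo (2023), and with the inverse of the smallest eigenvalue of the correlation matrix.

**Problem.** Reyero Lobo (2023, Section 3.2.2) studies and plots $\eta\mapsto L(\eta)-L(0)$. How steep can this curve be? Can a problem that is easy with 49% of the entries missing become hopeless with 51%, and what must $\Sigma$ look like for this to happen?

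### 2.1 (Classification + Regression) Bounds at a fixed missing rate

When $|\delta_j|=\mu$ for all $j$, Reyero Lobo (2023, Proposition 3.6) and Reyero Lobo et al. (2024, Proposition 5.4) bound $L(\eta)-L(0)$ by a prefactor times
$$\big(\eta+(1-\eta)e^{-\mu^2/(8\lambda_{\max}(\Sigma))}\big)^d .$$
In regression, Ayme et al. (2023) bound the loss due to missing values by a ridge bias, and Le Morvan et al. (2020) approximate $\Sigma_S^{-1}$ by a Neumann series. These results do not compare the true risks at two nearby rates.

Zhou et al. (2023) study how to adapt a predictor to a change of missing rate. Gjølbye et al. (2026) and Even (2026) obtain thresholds with missing data for recovering a signal from a sample. Here the model is known.

### 2.2 (Thresholds) What standard tools give

The slope of an expectation under a product measure is the subject of the theory of sharp thresholds (Margulis, 1974; Friedgut and Kalai, 1996). Standard arguments, recalled in Appendix C.3, give
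$$L'(\eta)\le\frac14\sqrt{\frac d{\eta(1-\eta)}}\qquad\text{and}\qquad L'(\eta)\le\frac{\rho}{2(1-\eta)} . \tag{3}$$
The first is the Cauchy–Schwarz bound for bounded functions. The second, under Assumption 4, is a leave-one-out bound of the kind used for ridge regression (Mourtada and Rosasco, 2022). We know of no earlier bound on $L'$ that improves on (3).

Several ideas used below come from other fields. The order $\sqrt\kappa$ is familiar from Chebyshev approximation of inverses and from the scheme of Eyre and Milton (1999) for composite media. Bounding sensitivity by the product of a primal norm and a dual norm is the mechanism behind span programs in quantum query complexity (Reichardt, 2009). That subject also suggested the tensor representation in Lemma C.1. The random-matrix limit in Lemma B.2 is known from sketching (LeJeune et al., 2024).

## 3 Contributions on the speed of degradation

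Assumptions 1 and 2 are in force throughout this section, and $0<\eta<1$.

### 3.1 Introduction

An abrupt collapse is possible.

**Proposition 3.1** (Collapse at $\eta=1/2$). *Let $d$ be even and $2\le u<\sqrt d/2$. There is a model in dimension $d$, whose covariance has only the eigenvalues $1$ and $d$, such that*
$$L\Big(\frac12-\frac u{\sqrt d}\Big)\lesssim u^{-1/2}\qquad\text{and}\qquad\frac12-L\Big(\frac12+\frac u{\sqrt d}\Big)\lesssim u^{-1/2}.$$

*Proof.* See Appendix C.1. □

In this model the noise is large in $d/2$ generic directions. A linear rule can cancel it once more than $d/2$ coordinates are observed, and not before. The transition has width of order $\kappa^{-1/2}$, since $\kappa=d$. The next results show that it cannot be narrower.

### 3.2 (Signal) An inequality with an exact constant

**Theorem 3.2** (Slope of the retained signal). *Under Assumption 3,*
$$\eta(1-\eta)\,|f'(\eta)|\le\Lambda_\kappa(\eta)\,f(\eta)\big(1-f(\eta)\big),\qquad \Lambda_\kappa(\eta):=1+\frac{(\sqrt\kappa-1)^2}{2\sqrt\kappa}\sqrt{\eta(1-\eta)} .$$

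*Proof.* See Appendix C.2. □

In words, the log-odds of $f$ move at most $\Lambda_\kappa(\eta)$ times as fast as the log-odds of $\eta$. For a diagonal covariance, $f=1-\eta$ and equality holds with $\kappa=1$. For $\kappa=100$, the factor never exceeds $3.025$, whatever the dimension. Theorem 3.7 shows that the constant is exact.

The proof gives a little more. Let $w^S$ be the discriminant direction $\Sigma_S^{-1}\delta_S$, padded with zeros. Then
$$\eta(1-\eta)\sum_j\mathbb E\|w^{S\cup j}-w^{S\setminus j}\|_\Sigma^2\le\Lambda_\kappa(\eta)\,\mathbb E\|w^S-\mathbb Ew^S\|_\Sigma^2 .$$
So for the pattern-by-pattern Bayes direction, the Efron–Stein inequality can be reversed at the price of a factor $\Lambda_\kappa(\eta)$.

### 3.3 (Risk) The slope of the Bayes risk

The risk (1) is not a function of $f$, because $\Delta_S$ need not concentrate. It requires a separate argument.

**Theorem 3.3** (Slope of the Bayes risk). *Under Assumption 3,*
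$$L'(\eta)\le\frac1{2(1-\eta)}+\frac{\kappa-1}{4\sqrt{\kappa\,\eta(1-\eta)}} . \tag{4}$$

*Proof.* See Appendix C.3. □

The bound involves neither the dimension nor the class means. However, $\kappa$ can be large merely because of one strong common factor. If all correlations equal $1/2$, the correlation matrix has condition number $d+1$, whereas $\rho=2$. The next theorem shows that large eigenvalues matter little.

**Theorem 3.4** (Slope in terms of collinearity). *Under Assumption 4,*
$$L'(\eta)\lesssim\frac1{(1-\eta)^2}\sqrt{\frac{\rho\log(2d)}{\eta}} .$$

*Proof.* See Appendix C.4. □

**Corollary 3.5** (Square-root law). *Over all models in dimension $d$ satisfying Assumption 3,*
$$\sup\ \max_{1/4\le\eta\le3/4}L'(\eta)\asymp\sqrt{\kappa\wedge d}.$$
*Over those satisfying Assumption 4, the same supremum lies between constant multiples of $\sqrt{\rho\wedge d}$ and $\sqrt{(\rho\log 2d)\wedge d}$.*

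*Proof.* See Appendix C.5. □

### 3.4 (Exponent) Exponentially small risks

In the regime of Reyero Lobo (2023), the risk decays exponentially with $d$, and an additive bound such as (4) says little. The relevant quantity is then the Bhattacharyya exponent
$$B(\eta):=-\log\mathbb E\,e^{-\Delta_S^2/8}.$$
It equals $-\log L(\eta)$ to first order when it is large, because (Appendix C.6)
$$\frac{e^{-B(\eta)}}{\sqrt{2\pi}\,\big(1+\sqrt{2B(\eta)}\big)}\le L(\eta)\le\frac12e^{-B(\eta)} . \tag{5}$$

**Theorem 3.6** (Stability of the error exponent). *Grant Assumption 3 and set $\omega:=(1-\eta)\big(\eta\wedge\sqrt{\eta/\kappa}\big)$. For $0\le h\le1-\eta$,*
$$B(\eta+h)\ge\Big(1-3\sqrt{h/\omega}\Big)B(\eta).$$
*In particular, halving the exponent requires $h\ge\omega/36$.*

*Proof.* See Appendix C.6. □

The exponent can be determined by exponentially rare patterns, which the second-moment arguments behind the previous theorems do not control. The proof bounds $\mathbb E\,e^{-\Delta_S^2/8}$ at complex values of the missing rate instead.

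### 3.5 (Lower bounds) Optimality

**Theorem 3.7** (Optimality). *Let $\kappa>1$ and $1/(\kappa+1)<\eta<\kappa/(\kappa+1)$. Consider the models, of any dimension, whose covariance has only the eigenvalues $1$ and $\kappa$.*

1. *The supremum of $\eta(1-\eta)|f'(\eta)|\big/\big(f(\eta)(1-f(\eta))\big)$ over these models equals $\Lambda_\kappa(\eta)$.*
2. *For one of them, $L'(\eta)$ is at least one ninth of the right-hand side of (4).*
3. *For one of them, $B(\eta+h)\le B(\eta)/2$ for some $h<1-\eta$ with $h\le2\sqrt{\eta(1-\eta)/\kappa}$.*

*Proof.* See Appendix C.7. □

Juxtaposing independent copies of a model multiplies $B$ by the number of copies. The third statement therefore also holds with an exponent proportional to the dimension. For $1/(\kappa+1)<\eta\le1/2$ we have $\omega\ge\sqrt{\eta/(8\kappa)}$. In that range, the infimum of the increases of $\eta$ that can halve the exponent lies between $\sqrt{\eta/\kappa}/102$ and $2\sqrt{\eta/\kappa}$.

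## 4 Conclusion

For balanced LDA with independently missing entries, and missing rates away from $0$ and $1$, the narrowest transition allowed by a condition number $\kappa$ has width of order $\kappa^{-1/2}$. This holds for the retained signal, for the Bayes risk and for the error exponent. A sudden collapse of the risk thus requires nearly collinear inputs.

We do not know whether the logarithm in Theorem 3.4 can be removed, or whether $\sqrt{h/\omega}$ in Theorem 3.6 can be replaced by a multiple of $h/\omega$. We have not determined the best constant in Theorem 3.2 outside the range of Theorem 3.7. Unbalanced classes and dependent missing indicators are not covered.

## A Inequalities

For any functions $g,g_j$ of the pattern, independence gives the Margulis–Russo formula and an exchange formula:
$$\frac{d}{dp}\mathbb E\,g(S)=\sum_j\mathbb E[g(S\cup j)-g(S\setminus j)]=\frac1p\,\mathbb E\sum_{j\in S}[g(S)-g(S\setminus j)], \tag{6}$$
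$$\mathbb E\sum_{j\in S}g_j(S\setminus j)=\frac p\eta\,\mathbb E\sum_{j\notin S}g_j(S). \tag{7}$$

**Lemma A.1** (Matrix Chernoff; Tropp, 2012). *Let $N_i$ be independent $k\times k$ matrices with $0\preceq N_i\preceq bI$, and let $\nu=\lambda_{\min}(\sum_i\mathbb EN_i)$. Then $\mathbb P(\lambda_{\min}(\sum_iN_i)\le\nu/2)\le ke^{-\nu/(8b)}$.*

**Lemma A.2** (Davidson and Szarek, 2001; Laurent and Massart, 2000). *Let $u>0$.*

- *An $n\times k$ standard Gaussian matrix with $n\ge k$ has smallest singular value at least $\sqrt n-\sqrt k-u$, with probability at least $1-e^{-u^2/2}$.*
- *For a standard Gaussian vector $g$ and a fixed $N\succeq0$, we have $|g^\top Ng-\operatorname{tr}N|\le2\|N\|_F\sqrt u+2\|N\|u$ with probability at least $1-2e^{-u}$.*

**Lemma A.3** (Two-constants estimate). *Let $Z$ be a polynomial and $a,b\ge0$. Suppose that $|Z|\le e^a$ on the disc $|z-p|\le R$ and that $|Z|\le e^{-b}$ on $[p,p+R]$. Then, for $0\le h<R$,*
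$$\log|Z(p-h)|\le-b+\frac4\pi(a+b)\sqrt{h/R}.$$

*Proof.* On the upper unit half-disc, $\zeta\mapsto\log|Z(p+R\zeta^2)|$ is subharmonic. It is at most $-b$ on the diameter and at most $a$ on the arc. The bounded harmonic function $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}$ equals $0$ on the diameter and $1$ on the arc. At $\zeta=i\sqrt{h/R}$ it equals $\frac4\pi\arctan\sqrt{h/R}$. The maximum principle gives the claim. □

## B Patterns and Gaussian matrices

Under Assumption 3 or 4 we rescale so that $D=I$. Under Assumption 3 we then have $(\Sigma-I)(\kappa I-\Sigma)\succeq0$, that is,
$$\Sigma^2+\kappa I\preceq(\kappa+1)\Sigma. \tag{8}$$

Write $x_S:=\Delta_S^2$ and $F(p):=\mathbb E\,x_S$. Recall that $w^S$ equals $\Sigma_S^{-1}\delta_S$ on $S$ and vanishes elsewhere. Define the residual
$$r^S:=\delta-\Sigma w^S .$$
It vanishes on $S$. Hence $\langle w^S,r^S\rangle=0$ and $x_S=\langle\delta,w^S\rangle=\|w^S\|_\Sigma^2$.

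**Lemma B.1** (Value of one coordinate). *Let $A_j:=w_j^{S\cup j}$ and $C_j:=r_j^{S\setminus j}$. Then*
$$x_{S\cup j}-x_{S\setminus j}=A_jC_j=\|w^{S\cup j}-w^{S\setminus j}\|_\Sigma^2 .$$
*In particular $x_S$ increases with $S$, and $F'(p)=\sum_j\mathbb E[A_jC_j]$.*

*Proof.* For $S\subset T$ we have $\langle\Sigma w^T,w^S\rangle=\langle\delta-r^T,w^S\rangle=x_S$. Hence
$$\langle w^T,r^S\rangle=x_T-x_S=\|w^T-w^S\|_\Sigma^2 .$$
Only the indices in $T\setminus S$ contribute to the left-hand side. The formula for $F'$ follows from (6). □

The lower bounds use randomly rotated covariances. Let $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_n)$ be positive, let $U$ be a Haar orthogonal matrix, and put $\Gamma=U\Theta U^\top$. Let $U_{S\cdot}$ consist of the rows of $U$ indexed by $S\subset[n]$, and define the $n\times n$ matrix
$$H:=U_{S\cdot}^\top\,\Gamma_S^{-1}\,U_{S\cdot}.$$
This matrix depends only on the row space $\mathcal V$ of $U_{S\cdot}$, which is a uniformly random subspace of dimension $k=|S|$. Let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\mathbb R^k$. Conditionally on $S$, we can therefore represent $H$ in law as
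$$H_{ij}=g_i^\top W^{-1}g_j,\qquad W=\sum_{i=1}^n\theta_ig_ig_i^\top . \tag{9}$$

**Lemma B.2** (Limit under a random rotation). *Fix $\alpha\in(0,1)$, $\lambda\in[1,\kappa]$ and an integer $m\ge1$. Let the first $m$ entries of $\Theta$ equal $\lambda$, let $\lfloor\alpha n\rfloor$ further entries equal $\kappa$, and let the others equal $1$. For $p\in(0,1)$, let $t(p)>0$ solve*
$$p=\frac{\alpha\kappa}{\kappa+t}+\frac{1-\alpha}{1+t}. \tag{10}$$
*As $n\to\infty$, the upper left $m\times m$ block of $H$ tends in probability to $I/(\lambda+t(p))$. Given countably many values of $p$, there is a deterministic sequence of matrices $U$ along which this holds for all of them.*

*Proof.* Condition on $S$, with $k/n\to p<1$. Let $W_i$ be $W$ without its $i$-th term, and let $W_0$ be $W$ without its first $m$ terms. By Lemma A.2, with probability tending to one, all these matrices are $\succeq cnI$ for some $c>0$. Their inverses then have Frobenius norm $O(n^{-1/2})$. Each inverse differs from $W^{-1}$ by a matrix of rank at most $m$ and norm $O(1/n)$, so its trace is $\tau+O(1/n)$, where $\tau:=\operatorname{tr}W^{-1}$.

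By Lemma A.2 and a union bound, $z_i:=g_i^\top W_i^{-1}g_i=\tau+o(1)$ uniformly in $i$, in probability. Likewise $Q:=(g_i^\top W_0^{-1}g_j)_{i,j\le m}=\tau I+o(1)$, since its off-diagonal entries are conditionally centered with variance $\|W_0^{-1}\|_F^2$.

The Sherman–Morrison formula gives
$$k=\sum_i\theta_ig_i^\top W^{-1}g_i=\sum_i\frac{\theta_iz_i}{1+\theta_iz_i}.$$
Dividing by $n$ and comparing with (10) yields $\tau\to1/t(p)$. By Woodbury's formula the block equals $Q(I+\lambda Q)^{-1}$, which has the stated limit.

For the last claim, enumerate the values as $p_1,p_2,\dots$. Let $e_i(U)$ be the expectation over $S$ of the norm of the error at $p_i$; it is at most $2$. Choose $U$ for which $\sum_i2^{-i}e_i(U)$ is at most its mean, which tends to zero. □

## C Proofs of Section 3

### C.1 Proof of Proposition 3.1

Take $n=d=2r$, with $\theta_i=1$ for $i\le r$ and $\theta_i=d$ for $i>r$. Let $\Sigma=\Gamma$, and let $\delta$ be $d^{1/4}$ times the first column of $U$. Then $x_S=\sqrt d\,H_{11}$.

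Let $\eta=1/2+u/\sqrt d$. By Chebyshev's inequality, $r-k\ge u\sqrt d/2\ge4$ with probability at least $1-u^{-2}$. For such $k$, use $W\succeq d\sum_{i>r}g_ig_i^\top$ in (9), together with the mean of an inverse Wishart matrix:
$$\mathbb E[x_S\mid S]\le\frac{\sqrt d\,k}{d\,(r-k-1)}\le\frac2u .$$
Since $1/2-\Phi(-\sqrt x/2)\lesssim\sqrt x$, the mean over $U$ of $1/2-L(\eta)$ is $\lesssim u^{-1/2}$.

Let $\eta=1/2-u/\sqrt d$. Now $k-r\ge u\sqrt d/2$ with probability at least $1-u^{-2}$. We have
$$H_{11}=\max_{y\in\mathcal V}\,(2y_1-y^\top\Theta y).$$
Restrict $y$ to $\mathcal V\cap(\mathbb R^r\times\{0\})$, which is a uniformly random subspace of $\mathbb R^r$ of dimension $k-r$. This shows that $H_{11}$ is at least the squared norm of the projection of the first basis vector on that subspace. That variable has mean $(k-r)/r$ and variance at most $2(k-r)/r^2$. Hence, with conditional probability at least $1-8/(k-r)$,
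$$x_S\ge(k-r)/\sqrt d\ge u/2 .$$
So the mean over $U$ of $L(\eta)$ is $\lesssim u^{-1/2}$.

Some $U$ makes the sum of these two nonnegative quantities at most its mean. □

### C.2 Proof of Theorem 3.2

The variables $A_j$ and $C_j$ are independent of the event $\{j\in S\}$, and
$$w_j^S=\mathbb 1_{j\in S}\,A_j,\qquad r_j^S=\mathbb 1_{j\notin S}\,C_j .$$
Let $a=(\mathbb EA_j)_j$ and $c=(\mathbb EC_j)_j$, so that $\mathbb Ew^S=pa$ and $\mathbb Er^S=\eta c$. Let $\sigma_A^2=\sum_j\operatorname{Var}A_j$ and $\sigma_C^2=\sum_j\operatorname{Var}C_j$. Lemma B.1 and the Cauchy–Schwarz inequality give
$$F'(p)\le\langle a,c\rangle+\sigma_A\sigma_C. \tag{11}$$

Put $\tilde w=w^S-pa$ and $\tilde r=r^S-\eta c$. Since $\Sigma w^S+r^S=\delta$ is deterministic, $\tilde r=-\Sigma\tilde w$. Since also $\langle w^S,r^S\rangle=0$,
$$v:=\mathbb E\|\tilde w\|_\Sigma^2=-\mathbb E\langle\tilde w,\tilde r\rangle=p\eta\,\langle a,c\rangle. \tag{12}$$

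Computing variances coordinate by coordinate,
$$\mathbb E\|\tilde w\|^2=p\,\sigma_A^2+p\eta\|a\|^2,\qquad\mathbb E\|\tilde r\|^2=\eta\,\sigma_C^2+p\eta\|c\|^2 .$$
By Cauchy–Schwarz and (12),
$$\sqrt{\mathbb E\|\tilde w\|^2\,\mathbb E\|\tilde r\|^2}\ \ge\ \sqrt{p\eta}\,\sigma_A\sigma_C+p\eta\|a\|\|c\|\ \ge\ \sqrt{p\eta}\,\sigma_A\sigma_C+v .$$
On the other hand, (8) gives, as in Kantorovich's inequality,
$$2\sqrt\kappa\,\sqrt{\mathbb E\|\tilde w\|^2\,\mathbb E\|\tilde r\|^2}\ \le\ \kappa\,\mathbb E\|\tilde w\|^2+\mathbb E\|\Sigma\tilde w\|^2\ \le\ (\kappa+1)v .$$
Therefore
$$\sqrt{p\eta}\,\sigma_A\sigma_C\le\frac{(\sqrt\kappa-1)^2}{2\sqrt\kappa}\,v .$$
With (11) and (12), this yields $p\eta F'(p)\le\Lambda_\kappa(\eta)\,v$. By Lemma B.1, this is the reversed Efron–Stein inequality of Section 3.2.

Finally, $F=\langle\delta,\mathbb Ew^S\rangle\le\Delta\,\|\mathbb Ew^S\|_\Sigma$. Hence
$$v=F-\|\mathbb Ew^S\|_\Sigma^2\le F-F^2/\Delta^2=\Delta^2f(1-f).$$
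Since $|f'(\eta)|=F'(p)/\Delta^2$, the theorem follows. □

### C.3 Proof of Theorem 3.3 and of (3)

The function $G(u)=\Phi(u/2)-1/2$ is concave on $[0,\infty)$, with $G(0)=0$ and $G\le1/2$. For $0\le u\le u'$ with $u'>0$, it follows that
$$G(u')-G(u)\le\Big(1-\frac u{u'}\Big)G(u')\le\frac12\Big(1-\frac{u^2}{u'^2}\Big).$$
Since $L=1/2-\mathbb E\,G(\Delta_S)$, formula (6) and Lemma B.1 give
$$L'(\eta)\le\frac{\mathbb E\,\mathcal I(S)}{2p},\qquad\mathcal I(S):=\sum_{j\in S}\Big(1-\frac{x_{S\setminus j}}{x_S}\Big)=\sum_{j\in S}\frac{w_j^S\,r_j^{S\setminus j}}{x_S}, \tag{13}$$
where $\mathcal I(S):=0$ if $x_S=0$.

Let $\hat w^S=w^S/\sqrt{x_S}$, with $\hat w^S=0$ if $x_S=0$. Substitute $r_j^{S\setminus j}=\delta_j-(\Sigma w^{S\setminus j})_j$ in (13). Using $\sum_jw_j^S\delta_j=x_S$ and $x_{S\setminus j}\le x_S$, we get
$$\mathcal I(S)\le1+\sum_{j\in S}|\hat w_j^S|\,|(\Sigma\hat w^{S\setminus j})_j| .$$
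By Cauchy–Schwarz and (7),
$$\mathbb E\,\mathcal I(S)\le1+\sqrt{\frac p\eta}\,\Big(\mathbb E\|\hat w^S\|^2\cdot\mathbb E\sum_{j\notin S}(\Sigma\hat w^S)_j^2\Big)^{1/2}. \tag{14}$$

Suppose that $x_S>0$, and put $y=\|\hat w^S\|^2$. The vector $\hat w^S$ is supported on $S$ and $\langle\hat w^S,\Sigma\hat w^S\rangle=1$. Hence $\sum_{j\in S}(\Sigma\hat w^S)_j^2\ge1/y$. Together with (8), this gives
$$\sum_{j\notin S}(\Sigma\hat w^S)_j^2\le\kappa+1-\kappa y-1/y .$$
The right-hand side is concave in $y$. With $\bar y=\mathbb E[y\mid x_S>0]$, the product of expectations in (14) is therefore at most
$$\bar y\,(\kappa+1-\kappa\bar y-1/\bar y)\le\frac{(\kappa+1)^2}{4\kappa}-1=\frac{(\kappa-1)^2}{4\kappa}.$$
Inserting this in (14) and (13) proves (4).

For the first bound in (3), differentiating the weights in (1) gives
$$p\eta\,L'(\eta)=-\operatorname{Cov}\big(\Phi(-\Delta_S/2),|S|\big)\le\tfrac14\sqrt{dp\eta}.$$
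For the second, note that $w^{S\setminus j}$ is the $\|\cdot\|_\Sigma$-projection of $w^S$ onto the vectors supported on $S\setminus j$. Hence $x_S-x_{S\setminus j}\le\Sigma_{jj}(w_j^S)^2$, and $\mathcal I(S)\le\rho$ under Assumption 4. □

### C.4 Proof of Theorem 3.4

Here $\Sigma\succeq I$ and $\Sigma_{jj}\le\rho$. Define
$$\psi_j(S):=\frac{(r_j^S)^2}{x_S}\wedge4\rho,\qquad\Psi(S):=\sum_j\psi_j(S),$$
with $\psi_j(S)=0$ if $x_S=0$.

**Step 1: reduction to $\mathbb E\Psi$.** Call $j\in S$ exceptional if $(r_j^{S\setminus j})^2>4\rho\,x_{S\setminus j}$. By Cauchy–Schwarz, every coordinate of $\Sigma w^{S\setminus j}$ has square at most $\rho\,x_{S\setminus j}$. This vector agrees with $\delta$ on $S\setminus j$. So an exceptional $j$ satisfies
$$\delta_j^2>\rho\,x_{S\setminus j}\ge\delta_l^2\quad\text{for all }l\in S\setminus j .$$
Thus $S$ has at most one exceptional index, and it contributes at most $1$ to $\mathcal I(S)$. Any other index contributes at most $|\hat w_j^S|\,\psi_j(S\setminus j)^{1/2}$. Since $\|\hat w^S\|\le1$, Cauchy–Schwarz and (7) give
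$$\mathbb E\,\mathcal I(S)\le1+\sqrt{(p/\eta)\,\mathbb E\Psi(S)}. \tag{15}$$

**Step 2: comparison with an independent pattern.** Write $\Sigma=I+VV^\top$, where $V$ is $d\times d$ and its rows $V_j$ have squared norm at most $\rho$. Let $S'$ be an independent copy of $S$, and let $b=24\rho\log(2d)$. Let $\mathcal G$ be the event
$$\sum_{j\in S\cap S'}V_jV_j^\top+bI\ \succeq\ \tfrac12\big(p^2V^\top V+bI\big).$$
Conjugate both sides by $(p^2V^\top V+bI)^{-1/2}$, and split the deterministic term into small pieces. The left-hand side becomes a sum of independent terms of norm at most $\rho/b$, with mean $I$. Lemma A.1 gives
$$\mathbb P(\mathcal G^c)\le de^{-b/(8\rho)}\le1/(8d^2).$$

Suppose that $\mathcal G$ holds and that $x_{S'}\le x_S$. Put $z=w^S-w^{S'}$ and $\zeta=V^\top z$. Then
$$\|z\|^2+\|\zeta\|^2=\|z\|_\Sigma^2\le4x_S,\qquad z+V\zeta=r^{S'}-r^S .$$
On $S\cap S'$ both residuals vanish, so $V\zeta=-z$ there. The event $\mathcal G$ then gives
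$$\|V\zeta\|^2\le\frac2{p^2}\big(\|z\|^2+b\|\zeta\|^2\big)\le\frac{8b}{p^2}\,x_S .$$
On $S'\setminus S$ we have $r^S=w^{S'}-V\zeta$, and on $S$ we have $r^S=0$. Therefore
$$\sum_{j\in S'}\psi_j(S)\le2+\frac{16b}{p^2}\le\frac{18b}{p^2}. \tag{16}$$

**Step 3: symmetrization.** Let $\mathcal E$ be the set of patterns with $\Psi>36b/p^3$. Given $S\in\mathcal E$, the left-hand side of (16) is a sum of independent terms in $[0,4\rho]$, with mean larger than $36b/p^2$. By Lemma A.1 with $k=1$, the conditional probability of (16) is at most $e^{-b/\rho}\le1/(8d^2)$.

Since $S$ and $S'$ are exchangeable,
$$\tfrac12\,\mathbb P(S\in\mathcal E)^2\le\mathbb P(S\in\mathcal E,\ x_{S'}\le x_S)\le\frac1{4d^2}.$$
So $\mathbb P(S\in\mathcal E)\le1/d$. As $\Psi\le4\rho d$, we obtain $\mathbb E\Psi\le36b/p^3+4\rho$. The theorem follows from (15) and (13). □

### C.5 Proof of Corollary 3.5

The upper bounds follow from (3) and Theorems 3.3 and 3.4.

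For the lower bound, let $d'$ be the largest even integer not exceeding $\kappa\wedge d$. Fix a universal constant $u$ large enough that the risk in Proposition 3.1 increases by at least $1/4$ between the two rates.

If $d'\ge16u^2$, both rates lie in $[1/4,3/4]$. The mean value theorem then gives a slope of at least $\sqrt{d'}/(8u)$ in dimension $d'$. Otherwise $\kappa\wedge d$ is bounded, and a one-dimensional model with large $\Delta$ has slope at least $1/4$.

In both cases we reach dimension $d$ by adding independent coordinates with unit variance and $\delta_j=0$. Taking $\kappa=\rho$ covers Assumption 4. □

### C.6 Proof of Theorem 3.6 and of (5)

For $z\in\mathbb C$, define
$$Z(z):=\sum_Sz^{|S|}(1-z)^{d-|S|}e^{-x_S/8},$$
so that $Z(p)=e^{-B(\eta)}$. The polynomial $F$ extends to $\mathbb C$ in the same way.

**Lemma C.1** (Complex missing rates). *Let $I\preceq\Sigma\preceq\kappa I$, and suppose that $\ell:=|z|+|1-z|-1\le1/(8\kappa)$. Then*
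$$\log|Z(z)|\le\ell\sum_j\Big(1\wedge\frac{\delta_j^2}8\Big)\qquad\text{and}\qquad|F(z)|\le3\|\delta\|^2 .$$

*Proof.* Choose $u\in\mathbb C^2$ with $u_1^2=z$ and $u_2^2=1-z$, and let $u'=(u_2,-u_1)$. With transposes taken without conjugation, $P=uu^\top$ and $I-P=u'u'^\top$ are complementary idempotents. Their upper left entries are $z$ and $1-z$.

We have $\|u\|^2=\|u'\|^2=1+\ell$ and $|\det(u,u')|=1$. So the cosine $\gamma=|\langle u,u'\rangle|/(\|u\|\|u'\|)$, for the Hermitian product, satisfies
$$\gamma^2=1-(1+\ell)^{-2}\le2\ell\le1/(4\kappa).$$

Fix $J\subset[d]$ and $T\subset J^c$. Discard all coordinates outside $T\cup J$; this preserves the bounds on $\Sigma$. For $K\subset J$, let $P_K$ be the tensor product acting on $(\mathbb C^2)^{\otimes J}$ with the factor $P$ in the slots of $K$ and the factor $I-P$ in the others. These idempotents sum to $I$, and $P_KP_{K'}=0$ for $K\ne K'$. Define
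$$\mathcal A:=\sum_{K\subset J}x_{T\cup K}\,P_K .$$
For any entire function $g$, the upper left entry of $g(\mathcal A)$ is
$$\sum_{K\subset J}z^{|K|}(1-z)^{|J\setminus K|}\,g(x_{T\cup K}). \tag{17}$$

Given a unit vector $\xi\in(\mathbb C^2)^{\otimes J}$, put
$$\mathbf w=\sum_Kw^{T\cup K}\otimes P_K\xi,\qquad\mathbf r=\sum_Kr^{T\cup K}\otimes P_K\xi .$$
Let $\mathbf w_j$ and $\mathbf r_j$ be their components along the first tensor factor, on which $\Sigma$ acts. Then
$$\Sigma\mathbf w+\mathbf r=\delta\otimes\xi,\qquad\mathcal A\xi=\sum_j\delta_j\mathbf w_j .$$

For $j\in T$ we have $\mathbf r_j=0$. For $j\in J$, only the sets $K\ni j$ contribute to $\mathbf w_j$, so $\mathbf w_j$ has the factor $u$ in slot $j$. Similarly $\mathbf r_j$ has the factor $u'$ in slot $j$. Consequently
$$|\langle\mathbf r,\mathbf w\rangle|\le\gamma\,\|\mathbf r\|\,\|\mathbf w\| .$$

Let $q^2=\langle\mathbf w,\Sigma\mathbf w\rangle$. Then $\|\mathbf w\|\le q$, and $\|\mathbf r\|\le\|\delta_J\|+\sqrt\kappa\,q$ because $\mathbf r$ is supported on $J$. Using $\gamma\sqrt\kappa\le1/2$,
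$$\operatorname{Re}\langle\xi,\mathcal A\xi\rangle=q^2+\operatorname{Re}\langle\mathbf r,\mathbf w\rangle\ \ge\ \frac{q^2}2-\gamma\|\delta_J\|q\ \ge\ -\ell\|\delta_J\|^2. \tag{18}$$

Differentiating $\|e^{-s\mathcal A}\xi\|^2$ in $s$ and using (18) gives $\|e^{-\mathcal A/8}\|\le e^{\ell\|\delta_J\|^2/8}$. This bounds (17) for $g(x)=e^{-x/8}$. Now $Z(z)$ is a combination of these quantities over $T\subset J^c$, with weights whose moduli sum to $(1+\ell)^{|J^c|}$. Choosing $J=\{j:\delta_j^2\le8\}$ proves the first bound.

For the second, take $J=[d]$. We have $|\langle\xi,\mathcal A\xi\rangle|\le\|\delta\|q$. With (18), this gives $q\le2(1+\gamma)\|\delta\|\le3\|\delta\|$. Taking for $\xi$ the first basis vector yields $|F(z)|\le3\|\delta\|^2$. □

*Proof of Theorem 3.6.* Write $B=B(\eta)$ and $N=\sum_j(1\wedge\delta_j^2/8)$. As in Reyero Lobo (2023), we use $x_S\ge\|\delta_S\|^2/\kappa$ and independence:
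$$B\ge-\sum_j\log\Big(1-p\big(1-e^{-\delta_j^2/(8\kappa)}\big)\Big)\ge(1-e^{-1})\frac{pN}\kappa .$$

Let $R=\omega/3$, so that $R\le p\eta/3$ and $R^2\le p^2\eta/(9\kappa)$. Let $z=s+iy$ satisfy $|z-p|\le R$. Then $0<s<1$ and $s(1-s)\ge p\eta-R\ge2p\eta/3$. Hence
$$|z|+|1-z|-1\le\frac{y^2}{2s(1-s)}\le\frac p{12\kappa}.$$
By Lemma C.1, $\log|Z|\le pN/(12\kappa)\le B/7$ on this disc. By monotonicity, $0<Z\le e^{-B}$ on $[p,p+R]$. For $h<R$, Lemma A.3 gives
$$B(\eta+h)\ge B\Big(1-\frac{32\sqrt3}{7\pi}\sqrt{h/\omega}\Big),$$
and $32\sqrt3/(7\pi)<3$. For $h\ge R$, the claimed lower bound is negative. □

*Proof of (5).* For $u\ge0$ we have the classical bounds $\varphi(u)/(1+u)\le\Phi(-u)\le e^{-u^2/2}/2$. Taking $u=\Delta_S/2$ gives the upper bound.

For the lower bound, let $\mathbb E'$ be the expectation under the pattern law reweighted by $e^{B-u^2/2}$. Concavity of $y\mapsto-y\log y$ gives $\mathbb E'[u^2/2]\le B$. By Jensen's inequality,
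$$\sqrt{2\pi}\,L\ge e^{-B}\,\mathbb E'\Big[\frac1{1+u}\Big]\ge\frac{e^{-B}}{1+\sqrt{2B}} .\qquad\square$$

### C.7 Proof of Theorem 3.7

Put $t_0=\sqrt{\kappa\eta/p}$. The condition on $\eta$ is equivalent to $1/(1+t_0)<p<\kappa/(\kappa+t_0)$. So there is $\alpha\in(0,1)$ for which $t(p)=t_0$ in (10). We fix this $\alpha$.

Equation (10) can be rewritten as
$$\frac{p(1+t)(\kappa+t)-\kappa}{t}=\alpha\kappa+1-\alpha .$$
Differentiating in $p$ and using $pt_0^2=\eta\kappa$, we find
$$t'(p)=-\frac{t_0(1+t_0)(\kappa+t_0)}{pt_0^2+\eta\kappa}=-\frac{(1+t_0)(\kappa+t_0)}{2\sqrt{\kappa p\eta}}. \tag{19}$$

Below we build sequences of models with $\|\delta\|$ fixed, for which $F$ converges to a smooth function $F_\infty$ at $p$ and at all rational points of $(0,1)$. By Lemma C.1, these polynomials are uniformly bounded on a fixed ellipse containing $[0,1]$. Vitali's theorem then gives
$$F'(p)\to F_\infty'(p). \tag{20}$$

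**Statement 1.** Theorem 3.2 gives the upper bound. For the lower bound, let $b=\sqrt\kappa$ and define $\lambda$ by
$$\lambda+t_0=\frac{(1+t_0)(\kappa+t_0)}{b+t_0}.$$
Then
$$\lambda-1=\frac{(1+t_0)(\kappa-b)}{b+t_0}>0,\qquad\kappa-\lambda=\frac{(\kappa+t_0)(b-1)}{b+t_0}>0 .$$
Put $\lambda'=1+\kappa-\lambda$ and $c^2=(\lambda-1)(\kappa-\lambda)$. The matrix $\begin{pmatrix}\lambda'&c\\c&\lambda\end{pmatrix}$ has eigenvalues $1$ and $\kappa$. By direct substitution, the function $s(t):=\lambda'-c^2/(\lambda+t)$ satisfies
$$s(t_0)=b,\qquad s'(t_0)=\frac{b(b-1)^2}{(1+t_0)(\kappa+t_0)}. \tag{21}$$

Take $\Gamma$ as in Lemma B.2, and let $O$ consist of the first $m$ columns of $U$. Let $e\in\mathbb R^{m+1}$ be the unit vector with equal positive entries, and let the columns of $E$ form an orthonormal basis of $e^\perp$. In dimension $m+1+n$, define
$$\Sigma=\begin{pmatrix}ee^\top+\lambda'EE^\top&c\,EO^\top\\c\,OE^\top&\Gamma\end{pmatrix},\qquad\delta=\begin{pmatrix}e\\0\end{pmatrix}.$$
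On the plane spanned by the $i$-th columns of $E$ and $O$, the matrix $\Sigma$ acts as the $2\times2$ matrix above. Moreover $\Sigma\delta=\delta$. So the eigenvalues of $\Sigma$ are $1$ and $\kappa$, and $\Delta=1$.

Consider an observation probability $q\in(0,1)$, and write $s=s(t(q))$. Let $n\to\infty$. By Lemma B.2, the conditional covariance of the first block, given the observed part of the second block, tends to
$$ee^\top+sEE^\top=sI+(1-s)ee^\top .$$
If a fraction $\hat q$ of the first block is observed, $x_S$ therefore tends to $\hat q/(\hat q+(1-\hat q)s)$. Now let $m\to\infty$. Since $0\le x_S\le1$, a diagonal sequence of models satisfies
$$F(q)\to F_\infty(q)=\frac q{q+(1-q)\,s(t(q))}$$
at $p$ and at all rational $q$. By (19) and (21),
$$\frac{F_\infty'(p)}{F_\infty(p)(1-F_\infty(p))}=\frac1{p\eta}-\frac{s'(t_0)\,t'(p)}{s(t_0)}=\frac1{p\eta}+\frac{(b-1)^2}{2b\sqrt{p\eta}}=\frac{\Lambda_\kappa(\eta)}{p\eta}.$$
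Statement 1 follows from (20).

**Statement 2.** Use Lemma B.2 with $m=1$ and $\lambda=1$. Take $\Sigma=\Gamma$, and let $\delta$ be $2\sqrt{1+t_0}$ times the first column of $U$. At observation probability $q$, the variable $x_S$ is bounded and tends in probability to
$$F_\infty(q)=\frac{4(1+t_0)}{1+t(q)} .$$
Thus $F_\infty(p)=4$. By (19), $F_\infty'(p)=4g$, where
$$g:=-\frac{t'(p)}{1+t_0}=\frac1{2p}+\frac{\sqrt\kappa}{2\sqrt{p\eta}} .$$
Note that $g$ exceeds the right-hand side of (4).

Let $\chi(x)=\Phi(\sqrt x/2)$, so that $\chi'(4)=\varphi(1)/8$. By (6),
$$L'(\eta)=\sum_j\mathbb E\big[\chi(x_{S\cup j})-\chi(x_{S\setminus j})\big],$$
and all the increments are nonnegative. Fix $\varepsilon>0$. By Cauchy–Schwarz,
$$\sum_j\mathbb E\big[A_jC_j\,\mathbb 1_{|x_{S\cup j}-4|>\varepsilon}\big]\le\frac1{\sqrt{p\eta}}\Big(\mathbb E\big[\|w^S\|^2\mathbb 1_{|x_S-4|>\varepsilon}\big]\;\mathbb E\|r^S\|^2\Big)^{1/2}.$$
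This tends to zero, because $\|w^S\|$ and $\|r^S\|$ are uniformly bounded and $x_S\to4$ in probability. The same holds with $x_{S\setminus j}$ in the indicator, by placing the indicator on $r^S$.

Keep only the increments whose two endpoints lie within $\varepsilon$ of $4$, use (20), and let $\varepsilon\to0$. This gives
$$\liminf_nL'(\eta)\ge\chi'(4)\,F_\infty'(p)=\frac{\varphi(1)}2\,g>\frac g9 .$$

**Statement 3.** Keep the same models and take $h=1/g$. Then $h\le2\sqrt{p\eta/\kappa}$, and $h<p$ because $\eta<\kappa p$. Include $p-h$ among the countably many values in Lemma B.2.

The right-hand side of (10) is decreasing and strictly convex in $t$, so its inverse $t(\cdot)$ is strictly convex. Therefore
$$1+t(p-h)>1+t_0-h\,t'(p)=2(1+t_0),$$
that is, $F_\infty(p-h)<F_\infty(p)/2$. By bounded convergence, $B(\eta)\to F_\infty(p)/8$ and $B(\eta+h)\to F_\infty(p-h)/8$. Hence $B(\eta+h)\le B(\eta)/2$ for $n$ large enough. □
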